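# Function Estimation via Convex Contrasts for Gaussian Data with Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax estimation, under squared $L^2$ loss, of a function in a ball of the Besov space $B^\sigma_{p,q}$. For fractional Gaussian noise, Wang (1996) found the order of the minimax risk and showed that wavelet thresholding attains it. We remove the assumptions on the dependence. For $1<p,q<\infty$, linear observations and any centered Gaussian noise of known law, the minimax risk is equivalent to the value of a convex variational problem. It is attained, up to a constant, by minimizing a convex contrast of the residuals. The constants depend only on $p$ and $q$. The contrast is obtained by duality and depends on the ball and the model. At the endpoint values of $p$ and $q$, at most a logarithmic factor is lost if $\sigma>(1/p-1/2)_+$, and for $p=1,\infty$ no uniform constant exists. As an application we find minimax rates for boxcar averages of badly approximable width in periodic fractional noise, for $1\le p<2$ and all $\sigma>1/p-1/2$ except one critical value.

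## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed through

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with dependent Gaussian errors. For long-memory errors, Wang (1996) proposed the continuous model

$$Y(dx)=f(x)\,dx+\epsilon^{2-2H}B_H(dx),\tag{2}$$

where $B_H$ is a fractional Brownian motion and $1/2<H<1$. His Theorem 1 concerns a ball of $B^\sigma_{p,q}$ with $\sigma>(1-H)(2-p)/p$. It states that, as $\epsilon\to0$, the minimax risk has order $\epsilon^{2r}$ with $r=2\sigma(1-H)/(\sigma+1-H)$. It also states that wavelet thresholding is within a constant of minimax, and that linear estimates are not when $p<2$.

The proof relies on the wavelet–vaguelette decomposition of Donoho (1995), which makes the covariance of the wavelet coefficients comparable to a diagonal matrix. The later wavelet theory keeps such a near-independence property for its lower bounds. Johnstone and Silverman (1997) and Johnstone (1999) studied data-driven thresholds, and Kulik and Raimondo (2009) other losses. Johnstone and Paul (2014) obtained adaptive rates in the dense, critical and sparse zones. Schmidt-Hieber (2014) gave conditions for the equivalence of (1) and (2).

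Less is known for a general covariance. Donoho (1994) characterized the minimax risk for a single linear functional. For the whole signal, Juditsky and Nemirovski (2018, 2020) showed that linear and polyhedral estimates are minimax up to logarithmic factors on families of sets that include $\ell_p$ balls with $p\ge2$. Neykov (2023) treated all bounded convex sets in white noise, and Kotekal and Gao (2023) treated sparse vectors in equicorrelated noise. We know of no result that gives the order of the minimax risk for $p<2$ and an arbitrary covariance.

This article gives one. For $1<p,q<\infty$, we extend the first two conclusions of Wang's theorem to every Gaussian noise, every linear observation scheme, every $\sigma$ and every noise level. The rate $\epsilon^{2r}$ is replaced by a variational formula. Thresholding is replaced by minimization of a convex contrast, and Section 3.2 shows that some replacement is necessary.

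The difficulty is the lower bound, because no basis is now suited to both the noise and the function class. We decompose a prior instead of the noise. The prior is split into martingale differences according to the amount of information needed to learn them. The differences are then replaced by conditionally independent copies, which enlarges the Besov norm by only a constant factor in mean square.

Section 2 states the main theorem. Section 3 applies it to fractional noise and to indirect data. Sections 4 to 6 contain the proof, and Section 7 discusses its limits.

## 2. The Gaussian noise model

We observe

$$y=Tf+\xi,\qquad y=(y_i)_{i\in I},\tag{3}$$

where $I$ is finite or countable, $T=(T_i)$ is a family of linear functionals, and $\xi$ is a centered Gaussian family. Both $T$ and the law of $\xi$ are known. The covariance is arbitrary and may be singular. The minimax risk over a class $\mathcal F$ is

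$$R=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2\in[0,\infty].$$

Below, $K$ and $c$ are positive constants that may change from line to line.

### 2.1. Wavelets

Let $(\psi_\lambda)$, $\lambda=(j,k)$, be an orthonormal basis of $L^2[0,1]$ of continuous wavelets, either boundary corrected or periodized. The scaling functions are included in the lowest level. We identify $f$ with its coefficient sequence $(\theta_\lambda)$. For $1\le p,q\le\infty$, $\sigma\in\mathbb R$ and $C>0$, put $s=\sigma+1/2-1/p$ and

$$\|f\|_{\mathcal F}=C^{-1}\Big(\sum_j2^{jsq}\|\theta_{j\cdot}\|_p^q\Big)^{1/q},\qquad \mathcal F=\{f:\|f\|_{\mathcal F}\le1\},$$

with the usual change for $q=\infty$. We allow $\|f\|_2^2=\sum\theta_\lambda^2$ to be infinite, as it can be in part of Wang's range.

The set $\mathcal F$ is convex, symmetric and compact for coordinatewise convergence. Our only assumption on $T$ is that each $T_i$ is continuous on $\mathcal F$ in this topology. This covers (2), where the $T_i$ are wavelet coefficients. When $\sigma>1/p$, it also covers (1), with any design and any Gaussian errors.

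### 2.2. Contrast estimates

A *contrast* is an even, convex Borel function $\phi:\mathbb R^I\to[0,\infty]$ such that

$$\phi(Tf)\ge\|f\|_2^2\qquad\text{for all }f\in\mathcal F.$$

Let $\hat f_\phi$ minimize $\phi(y-Tg)$ over $g\in\mathcal F$, up to a tolerance $\gamma>0$. A universally measurable choice exists [Bertsekas and Shreve (1978), Proposition 7.50]. The function $h=(\hat f_\phi-f)/2$ lies in $\mathcal F$, and $Th=\frac12\xi-\frac12(y-T\hat f_\phi)$. Convexity therefore gives

$$\|\hat f_\phi-f\|_2^2\le4\phi(\xi)+2\gamma.\tag{4}$$

We define

$$\Omega=\inf\{E\phi(\xi):\ \phi\text{ is a contrast}\}.$$

### 2.3. The order of the minimax risk

Call a random element $\eta$ of $\mathbb R^I$ *dominated* if

$$E\exp\langle u,\eta\rangle\le E\exp\langle u,\xi\rangle\qquad\text{for every finitely supported }u.$$

Put

$$S=\sup\{E\|X\|_2^2:\ X\text{ is a random element of }\mathcal F\text{ and }TX\text{ is dominated}\}.$$

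For $1<p,q<\infty$, the space $\ell_q(\ell_p)$ has the UMD property [Hytönen, van Neerven, Veraar and Weis (2016), Section 4.2]. That is, there is a finite $\beta=\beta_{p,q}\ge1$ such that

$$E\Big\|\sum_k\pm d_k\Big\|^2\le\beta^2E\Big\|\sum_kd_k\Big\|^2\tag{5}$$

for every finite martingale difference sequence and every deterministic choice of signs. Rescaling the levels shows that (5) holds for $\|\cdot\|_{\mathcal F}$ with the same $\beta$.

The following theorem is proved in Sections 4 to 6.

**THEOREM 1.** *In model (3) the following hold.*

(i) *For all $1\le p,q\le\infty$ and all $\sigma$, we have $R\le4\Omega\le4S$.*

(ii) *If $1<p,q<\infty$, then $S\le K\beta_{p,q}^2R$ with an absolute constant $K$. Hence*

$$R\asymp\Omega\asymp S,\qquad \inf_{\phi,\gamma}\sup_{f\in\mathcal F}E\|\hat f_\phi-f\|_2^2\asymp R,$$

*with constants depending only on $p$ and $q$.*

(iii) *If $1\le p,q\le\infty$ and $\sigma>(1/p-1/2)_+$, then $S\le K'R\log(2+C^2/R)$, where $K'$ depends only on $\sigma$, $p$ and the basis. The right side is read as $0$ if $R=0$.*

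Under (ii), every contrast gives an upper bound, every dominated prior gives a lower bound, and the best bounds of the two kinds match. The constants do not involve the covariance, the design, the sample size, $\sigma$, $C$ or the wavelet.

The result can also be written with a modulus of continuity, as in Donoho (1994) and Donoho, Johnstone, Kerkyacharian and Picard (1995). For a seminorm $\mathsf N$ on $\mathbb R^I$ that depends on finitely many coordinates, let

$$\omega(\mathsf N)=\sup\{\|f\|_2:\ f\in\mathcal F,\ \mathsf N(Tf)\le1\}.$$

**COROLLARY 1.** *Let $1<p,q<\infty$ and $\sigma>(1/p-1/2)_+$. With constants depending only on $p$ and $q$,*

$$R\asymp\inf\{\omega(\mathsf N)^2:\ E\,\mathsf N(\xi)^2\le1\}.$$

*Moreover, the minimax risk remains of order $R$ if the supremum is taken over $f\in\mathcal F$ and over all dominated noise laws, Gaussian or not.*

## 3. Fractional noise and indirect data

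In this section $\alpha=2-2H$ and $\delta=\epsilon^\alpha\to0$. Constants may depend on all the fixed parameters.

### 3.1. Fractional Gaussian noise

Suppose the $y_\lambda$ are empirical wavelet coefficients. Any thresholds $(t_j)$ define the separable contrast

$$\phi(z)=2\sum_\lambda(|z_\lambda|-t_j)_+^2+2\sup_{f\in\mathcal F}\sum_\lambda\min(\theta_\lambda^2,t_j^2).\tag{6}$$

Soft thresholding makes an error of at most $\min(|\theta_\lambda|,2t_j)+(|\xi_\lambda|-t_j)_+$ in coordinate $\lambda$. It therefore obeys the same bound (4) as $\hat f_\phi$.

In model (2), $\operatorname{Var}\xi_\lambda\le\nu_j^2:=K\delta^22^{-j(1-\alpha)}$. Let $p_-=\min(p,2)$, choose $j_*$ with $2^{j_*(2\sigma+\alpha)}\asymp\delta^{-2}$, and take $t_j=2\nu_j\sqrt{(j-j_*)_+}$. Then

$$E\phi(\xi)\le K\sum_j2^j\nu_j^2e^{-2(j-j_*)_+}+K\sum_{j>j_*}t_j^{2-p_-}2^{-j(p_-\sigma+p_-/2-1)}.$$

If $\sigma>(1-H)(2-p_-)/p_-$, both sums are $O(2^{-2j_*\sigma})=O(\epsilon^{2r})$.

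Conversely, Section 6 of Wang (1996) gives $\operatorname{Var}\langle u,\xi\rangle\ge c\sum u_\lambda^2\nu_j^2$. So independent coefficients $\pm c\nu_{j_*}$ at level $j_*$ define a dominated prior on $\mathcal F$, and $S\ge c\epsilon^{2r}$. Theorem 1(ii) thus returns Wang's rate, and in this model separable contrasts suffice.

### 3.2. Boxcar averages

Now let $f$ be periodic, and use periodized Meyer wavelets. We observe the moving average of $f$ over windows of width $a$, in periodic fractional noise. In Fourier coefficients,

$$y_k=\frac{\sin\pi ka}{\pi ka}\,f_k+\delta(1+|k|)^{(\alpha-1)/2}z_k,\qquad k\in\mathbb Z,\tag{7}$$

where the $z_k$ are the coefficients of a real white noise and $0<\alpha\le1$. Write $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$. We assume that $a$ is badly approximable: $\|ka\|_{\mathbb T}\ge c/|k|$ for $k\ne0$.

For $\alpha=1$, Johnstone and Raimondo (2004) found the rates over ellipsoids and hyperrectangles. Johnstone, Kerkyacharian, Picard and Raimondo (2004) gave upper bounds for thresholding over Besov balls.

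**THEOREM 2.** *In model (7), let $1\le p<2$, $1\le q\le\infty$ and $s=\sigma+1/2-1/p>0$. Put $\sigma_0=(\alpha+3)(2-p)/(4p)$. Then*

$$R\asymp\Omega\asymp\begin{cases}\delta^{4\sigma/(2\sigma+\alpha+3)},&\sigma>\sigma_0,\\ \{\delta^2\log(1/\delta)\}^{2s/(2s+\alpha+1)},&\sigma<\sigma_0.\end{cases}$$

*Every linear estimate, and every soft or hard thresholding of the unbiased wavelet coefficients, has maximum risk at least $c\,\delta^{4s/(2s+\alpha+2)}$. For $\sigma<2\sigma_0$, $\sigma\ne\sigma_0$, this exceeds $R$ by a positive power of $1/\delta$.*

PROOF. After division by the multiplier, $f_k$ is observed with noise variance $v_k\asymp\delta^2|k|^{\alpha+1}\|ka\|_{\mathbb T}^{-2}$ for $k\neq 0$, and $v_0=\delta^2$.

*Upper bound.* By Theorem 1(i), it suffices to bound $E\|X\|_2^2$ for a dominated $X\in\mathcal F$. Frequency $0$ contributes at most $\delta^2$. The other frequencies are covered by the sets

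$$\{k:\ N\le|k|<2N,\ h/2<\|ka\|_{\mathbb T}\le h\},$$

with $N\ge1$ and $c/N\le h\le1/2$ both dyadic.

Let $\chi$ be smooth and even, equal to $1$ on $[1,2]$ and supported in $1/2\le|x|\le4$. Let $w_h$ be the piecewise linear function of $\|x\|_{\mathbb T}$ that equals $1$ on $[h/2,h]$ and vanishes outside $[h/4,2h]$. Let $g$ be the image of $X$ under the Fourier multiplier $\chi(k/N)w_h(ka)$, and put $l=Nh$. We use three facts.

First, the absolute sum of the Fourier coefficients of $w_h$ is at most $1+K(\|w_h\|_2\|w_h'\|_2)^{1/2}\le K$. So $w_h(ka)$ acts as a summable combination of translations. The Littlewood–Paley description of Besov spaces gives $\|g\|_p\le KN^{-\sigma}$.

Second, the points $ka$, $|k|\le4N$, are $c/N$-separated modulo $1$, so $g$ has at most $Kl$ frequencies. The Hausdorff–Young and Hölder inequalities give $\|g\|_2^2\le KN^{-2\sigma}l^{2/p-1}$.

Third, each $g(x)$ is sub-Gaussian with variance parameter

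$$v=KN^{-2\sigma}A/l,\qquad A=\delta^2N^{2\sigma+\alpha+3}.$$

Hence $E\|g\|_2^2\le v$. Splitting at $|g|=t$ also gives $E\|g\|_2^2\le Kt^{2-p}N^{-\sigma p}+Kve^{-t^2/(4v)}$.

If $A\le1$, the sum over $h$ is at most $KN^{-2\sigma}A$. If $A>1$, take $t^2=4v\log(eA)$ to get

$$E\|g\|_2^2\le KN^{-2\sigma}\min\big\{(A\log(eA)/l)^{1-p/2},\ l^{2/p-1}\big\}.$$

The sum over $h$ is then at most

$$K\min\big\{N^{-2\sigma}(A\log(eA))^{(2-p)/(2+p)},\ N^{-2s}\big\}.\tag{8}$$

Define $N_0$ and $N_1$ by

$$\delta^2N_0^{2\sigma+\alpha+3}=1,\qquad \delta^2\log(1/\delta)\,N_1^{2s+\alpha+1}=1.$$

Up to a power of $\log(eN/N_0)$, the first term in (8) is $N_0^{-2\sigma}(N/N_0)^{4p(\sigma_0-\sigma)/(2+p)}$. The two terms are comparable at $N\asymp N_1$. Summing over $N$ gives $O(N_0^{-2\sigma})$ if $\sigma>\sigma_0$ and $O(N_1^{-2s})$ if $\sigma<\sigma_0$.

*Lower bound.* The continued fraction denominators of $a$ satisfy $\|ka\|_{\mathbb T}<1/k$ and have bounded consecutive ratios. Choose one with $k\asymp N_0$. The two functions $\pm cN_0^{-\sigma}\cos(2\pi kx)$ lie in $\mathcal F$ and give laws with bounded Kullback–Leibler divergence. Hence $R\ge cN_0^{-2\sigma}$.

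For $2^j\asymp N_1$, the $2^j$ orthogonal functions $cN_1^{-s}\psi_{jk}$ lie in $\mathcal F$. Since $v_k\ge c\delta^2|k|^{\alpha+1}$, their divergences from the zero function are at most $Kc^2\log N_1$. Fano's inequality gives $R\ge cN_1^{-2s}$.

*Thresholding and linear estimates.* Let $\delta^2N_2^{2s+\alpha+2}=1$, and choose a denominator $k\asymp N_2$. The noise at frequencies $\pm k$ has energy at least $c\delta^2N_2^{\alpha+3}$, spread over $O(N_2)$ wavelet coefficients with $2^j\asymp N_2$. Some coefficient $\lambda$ therefore has variance at least $cN_2^{-2s}$. At $f=cN_2^{-s}\psi_\lambda$, its empirical value is negative with probability bounded away from zero. On that event, thresholding has loss at least $cN_2^{-2s}$.

For a linear estimate, average the risk over the functions $\pm cN_2^{-s}\psi_{jk}$ at one such level. The average is unchanged if this prior is replaced by the Gaussian prior with the same covariance. Under the Gaussian prior, the posterior precision matrix has norm at most $KN_2^{2s+1}$. So the Bayes risk is at least $cN_2^{-2s}$.

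The last assertion follows by comparing exponents. □

## 4. Estimation in sequence space

Let $|f|_d$ be the Euclidean norm of the first $d$ wavelet coefficients of $f$.

### 4.1. Contrasts by duality

The next lemma is a duality for the convex order, in the spirit of Strassen (1965). Dadush, Garg, Lovett and Nikolov (2019) used a related duality between sub-Gaussian laws and large convex sets.

**LEMMA 1.** *Suppose $S<\infty$. For every $d$ there is a finite, even, convex function $\phi_d\ge0$ of finitely many coordinates such that $\phi_d(Tf)\ge|f|_d^2$ on $\mathcal F$ and $E\phi_d(\xi)\le S+1/d$.*

PROOF. Let $\mathcal C$ be the cone of finite, even, convex functions of finitely many coordinates with $E\phi(\xi)<\infty$. For a symmetric probability $\pi$ on $\mathcal F$, put

$$\mathcal L(\pi,\phi)=E\phi(\xi)+\int\{|f|_d^2-\phi(Tf)\}\,\pi(df).$$

This is affine in each argument and weakly continuous in $\pi$, which ranges over a compact convex set. By the minimax theorem of Fan (1953), $\inf_\phi\sup_\pi\mathcal L=\sup_\pi\inf_\phi\mathcal L$.

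The infimum on the right is $-\infty$ unless $\int\phi(Tf)\,d\pi\le E\phi(\xi)$ for all $\phi\in\mathcal C$. In that case, taking $\phi=\cosh\langle u,\cdot\rangle$ shows that $Tf$ is dominated under $\pi$, and taking $\phi=0$ shows that the infimum is at most $S$. So some $\phi\in\mathcal C$ satisfies

$$E\phi(\xi)+b\le S+1/d,\qquad b=\max_{f\in\mathcal F}\{|f|_d^2-\phi(Tf)\}.$$

Take $\phi_d=\phi+b$, and note that $\phi_d\ge\phi_d(0)\ge0$. □

PROOF OF THEOREM 1(i). Inequality (4) gives $R\le4\Omega$. Suppose $S<\infty$. The variables $\phi_d(\xi)$ are bounded in $L^1$. By Komlós (1967), they have a subsequence whose Cesàro means converge almost surely. Let $\phi$ be the pointwise upper limit of the corresponding Cesàro means of the $\phi_d$. Then $\phi$ is a contrast, and $E\phi(\xi)\le S$ by Fatou's lemma. □

PROOF OF COROLLARY 1, GIVEN THEOREM 1. Let $S'>S$. Since $\sup_{\mathcal F}(\|f\|_2^2-|f|_d^2)\to0$, adding this supremum to $\phi_d$ gives, for large $d$, a contrast $\phi$ with $E\phi(\xi)<S'$.

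Let $\mathsf N_0$ be the gauge of $\{\phi\le2S'\}$. Then $\omega(\mathsf N_0)^2\le2S'$ and $P\{\mathsf N_0(\xi)\le1\}\ge1/2$. Gaussian concentration gives $E\,\mathsf N_0(\xi)^2\le K$. A multiple $\mathsf N$ of $\mathsf N_0$ therefore has $E\,\mathsf N(\xi)^2\le1$ and $\omega(\mathsf N)^2\le KS'$.

Conversely, take any $\mathsf N$ with $E\,\mathsf N(\xi)^2\le1$. Let $y=Tf+\eta$, and let $\hat f$ minimize $\mathsf N(y-Tg)$ over $\mathcal F$. As in (4),

$$\|\hat f-f\|_2\le2\omega(\mathsf N)\max\{1,\mathsf N(\eta)\}.$$

For dominated $\eta$ and any seminorm, $E\,\mathsf N(\eta)^2\le KE\,\mathsf N(\xi)^2$. This is the sub-Gaussian comparison that follows from the majorizing measure theorem [Talagrand (2014), Chapter 2]. Since $\xi$ itself is dominated, both claims follow from $S\le K\beta^2R$. □

### 4.2. Information bounds

Define

$$\|x\|_\xi^2=\sup_u\{2\langle u,Tx\rangle-\operatorname{Var}\langle u,\xi\rangle\},$$

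where $u$ is finitely supported. This is the squared Cameron–Martin norm of $Tx$, and $\|\cdot\|_\xi$ is a Hilbertian seminorm where it is finite. The divergence of the law of $Tx+\xi$ from that of $\xi$ is $\|x\|_\xi^2/2$. We write $I(\cdot\,;\cdot)$ for mutual information and $\operatorname{Ent}$ for Shannon entropy, in natural units.

The following facts are standard. For (c), compare Russo and Zou (2016).

**LEMMA 2.** (a) *If $x\in\mathcal F$ and $\|x\|_\xi<\infty$, then $\|x\|_2^2\le7R(1+\|x\|_\xi^2)$.*

(b) *If $Z$ takes finitely many values and is independent of $\xi$, then $I(Z;TZ+\xi)\le\frac12E\|Z\|_\xi^2$.*

(c) *If $X$ takes finitely many values and $TX$ is dominated, then $E\|E(X\mid V)\|_\xi^2\le2I(X;V)$ for every $V$.*

PROOF. (a) Put $x'=x/\max(1,\|x\|_\xi)$. Every test between $x'$ and $-x'$ has average error at least $\Phi(-1)>1/7$, where $\Phi$ is the normal distribution function. Hence $R\ge\|x'\|_2^2/7$.

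(b) Mutual information is at most the average divergence from any fixed law. Use the law of $\xi$.

(c) Let $\pi$ be the law of $X$ and $\pi_V$ its conditional law. The variational formula for the divergence gives

$$\langle u,TE(X\mid V)\rangle\le\operatorname{KL}(\pi_V\|\pi)+\tfrac12\operatorname{Var}\langle u,\xi\rangle.$$

Take the supremum over $u$ and then the expectation. □

## 5. Decomposition of a dominated prior

To prove parts (ii) and (iii) of Theorem 1 we may assume $R<\infty$. Fix $\rho>R$, an integer $d$, and $X\in\mathcal F$ with $TX$ dominated. Write $|\cdot|$ for $|\cdot|_d$ and $(\cdot,\cdot)$ for its inner product. It suffices to bound $E|X|^2$ in terms of $\rho$, uniformly in $d$ and $X$.

We may assume that $X$ takes finitely many values. Indeed, replace $X$ by its conditional expectation given a fine finite partition of the range of its first $d$ coordinates. The result lies in $\mathcal F$, remains dominated by Jensen's inequality, and has almost the same $E|X|^2$. By Lemma 2(c) with $V=X$, the seminorm $\|\cdot\|_\xi$ is finite on the span of the values of $X$.

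Call a finitely valued random element $Z$, or its law, *$\tau$-opaque* if

$$E|E(Z\mid V)-EZ|^2\le\tau I(Z;V)$$

for every $V$ jointly distributed with $Z$. Thus one unit of information removes at most $\tau$ units of variance.

The next lemma uses the envelope method of Witsenhausen and Wyner (1975). See Eldan (2020) for other decompositions that trade entropy against covariance, and Asadi, Abbe and Verdú (2018) for a multiscale use of mutual information.

**LEMMA 3.** *Let $Z$ take finitely many values, and let $\tau>0$.*

(a) *There is a finitely valued $U$ such that every conditional law of $Z$ given $U$ is $\tau$-opaque and*

$$\tau I(Z;U)\le E|E(Z\mid U)-EZ|^2.$$

(b) *If $Z$ is $\tau$-opaque, so is $E(Z\mid U)$ for every finitely valued $U$.*

PROOF. (a) On the simplex of laws on the values of $Z$, define

$$G(\pi)=\Big|\int z\,\pi(dz)\Big|^2+\tau\operatorname{Ent}(\pi).$$

If $Z$ has law $\pi$ and conditional law $\pi_V$, then

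$$EG(\pi_V)-G(\pi)=E|E(Z\mid V)-EZ|^2-\tau I(Z;V).\tag{9}$$

Let $\bar G$ be the least concave majorant of $G$. By continuity and Carathéodory's theorem, there is a finite mixture $\pi=\sum a_i\pi_i$, with $a_i>0$, such that $\bar G(\pi)=\sum a_iG(\pi_i)$. Concavity gives $\bar G(\pi)\ge\sum a_i\bar G(\pi_i)$. Therefore $G(\pi_i)=\bar G(\pi_i)$ for every $i$.

Let $U$ be the mixture index. Since $\bar G(\pi)\ge G(\pi)$, identity (9) gives the stated inequality. If the initial law is $\pi_i$, Jensen's inequality gives $EG(\pi_V)\le\bar G(\pi_i)=G(\pi_i)$ for every $V$. By (9), $\pi_i$ is $\tau$-opaque.

(b) Let $Z'=E(Z\mid U)$. Given a joint law of $(Z',V)$, realize it with $V$ conditionally independent of $(Z,U)$ given $Z'$. Then $E(Z\mid V)=E(Z'\mid V)$ and $I(Z;V)\le I(Z';V)$. □

Put $\tau_k=28\rho\,2^{-k}$. Apply Lemma 3(a) to $X$ with $\tau_0$, obtaining $U_0$. Then apply it with $\tau_1$ to each conditional law, obtaining $U_1$, and continue up to $U_L$. Define

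$$\mathcal G_k=\sigma(U_0,\dots,U_k),\qquad M_k=E(X\mid\mathcal G_k),\qquad \Delta_0=M_0,\qquad \Delta_k=M_k-M_{k-1}.$$

Let $Q_0=E|\Delta_0|^2$ and $Q=\sum_{k=1}^LE|\Delta_k|^2$. By orthogonality,

$$E|X|^2=Q_0+Q+E|X-M_L|^2.\tag{10}$$

**LEMMA 4.** *For $k\ge1$, the conditional law of $\Delta_k$ given $\mathcal G_{k-1}$ is centered and $\tau_{k-1}$-opaque. Moreover, $Q_0\le14\rho$ and*

$$\sum_{k=0}^L\tau_kE\|\Delta_k\|_\xi^2\le2(Q_0+Q).\tag{11}$$

PROOF. The first claim follows from Lemma 3(b). Put $i_k=I(X;U_k\mid\mathcal G_{k-1})$, with $\mathcal G_{-1}$ trivial. By construction, $\tau_ki_k\le E|\Delta_k|^2$. Lemma 2(c) and the chain rule give, for every $m\le L$,

$$\sum_{k=0}^mE\|\Delta_k\|_\xi^2=E\|M_m\|_\xi^2\le2\sum_{k=0}^mi_k.$$

Since $\tau_k$ decreases, summation by parts bounds the left side of (11) by $2\sum\tau_ki_k$. This proves (11).

Finally, $M_0\in\mathcal F$, so Lemma 2(a) gives

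$$Q_0\le7\rho(1+2i_0)=7\rho+\tfrac12\tau_0i_0\le7\rho+\tfrac12Q_0.\qquad\square$$

## 6. Decoupling and the lower bound

Each $\Delta_k$ is hard to estimate on its own, but two obstacles prevent us from adding the errors. The errors at different scales might cancel, and later differences might reveal earlier ones. Lemma 5 removes the first obstacle, and decoupling removes the second.

**LEMMA 5.** *Let $Z_1,\dots,Z_L$ be centered, with $Z_k$ being $\tau_{k-1}$-opaque. Then, for every $V$,*

$$E\Big|\sum_kE(Z_k\mid V)\Big|^2\le\frac12\sum_kE|Z_k|^2+18\sum_k\tau_{k-1}I(Z_k;V).$$

PROOF. Put $g_k=E(Z_k\mid V)$. Draw $\tilde Z_l$ from the conditional law of $Z_l$ given $V$, conditionally independently of $(Z_1,\dots,Z_L)$. By data processing,

$$I(Z_k;\tilde Z_l)\le I(V;\tilde Z_l)=I(V;Z_l).$$

For $l\le k$, the opacity of $Z_k$ now gives

$$\begin{aligned}E(g_k,g_l)&=E(Z_k,\tilde Z_l)=E\big(E(Z_k\mid\tilde Z_l),\tilde Z_l\big)\\&\le\{\tau_{k-1}I(Z_l;V)\,E|Z_l|^2\}^{1/2}\\&=2^{-(k-l)/2}\{\tau_{l-1}I(Z_l;V)\,E|Z_l|^2\}^{1/2}.\end{aligned}$$

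Sum over all pairs, using $1+2\sum_{m\ge1}2^{-m/2}<6$ and $6\sqrt{ab}\le a/2+18b$. □

PROOF OF THEOREM 1(ii). Given $\mathcal G_L$, draw $Z_1,\dots,Z_L$ independently, each $Z_k$ from the conditional law of $\Delta_k$ given $\mathcal G_{k-1}$. Put $Z=\sum_kZ_k$. Then $E|Z|^2=Q$.

*The Besov norm of $Z$.* We use the decoupling argument of McConnell (1989) and Hitczenko; see Hytönen et al. (2016), Section 4.4. Let $\mathcal H_k=\sigma(\mathcal G_k,Z_1,\dots,Z_k)$. Given $\mathcal H_{k-1}$, the elements $\Delta_k$ and $Z_k$ are independent, centered and identically distributed. Hence

$$\frac{\Delta_1+Z_1}2,\quad\frac{\Delta_1-Z_1}2,\quad\frac{\Delta_2+Z_2}2,\quad\frac{\Delta_2-Z_2}2,\quad\dots$$

is a martingale difference sequence, for the filtration that inserts $\sigma(\mathcal H_{k-1},\Delta_k+Z_k)$ before $\mathcal H_k$. Its sum is $M_L-M_0\in2\mathcal F$, and its alternating sum is $Z$. By (5),

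$$E\|Z\|_{\mathcal F}^2\le4\beta^2.$$

*A Bayes problem.* Take the signal $f=Z/12$, with $\xi$ independent of everything else, and let $J=1+\lfloor\|f\|_{\mathcal F}\rfloor$. Then $EJ^2\le4\beta^2$. Comparison with the geometric law $(2^{-j})_{j\ge1}$ gives $\operatorname{Ent}(J)\le EJ\le2\beta$. We give the statistician both $\mathcal G_L$ and $V=(Tf+\xi,J)$.

The minimax risk over $j\mathcal F$ is at most $j^2R$. To see this, note that if $\xi'$ is an independent copy of $\xi$, then $y/j+(1-j^{-2})^{1/2}\xi'$ is an observation of $f/j$ from model (3). Conditioning on $\mathcal G_L$ and $J$ therefore gives

$$Q-E|E(Z\mid\mathcal G_L,V)|^2=144\,E|f-E(f\mid\mathcal G_L,V)|^2\le576\beta^2\rho.\tag{12}$$

*The information in the data.* Given $\mathcal G_L$, the other summands of $Z$ act as independent noise for $Z_k$. Data processing and Lemma 2(b) give

$$I(Z_k;V\mid\mathcal G_L)\le\frac1{288}E\|\Delta_k\|_\xi^2+\operatorname{Ent}(J).$$

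Apply Lemma 5 conditionally on $\mathcal G_L$, average, and use (11) and $\sum_{k\ge1}\tau_{k-1}\le2\tau_0$. This yields

$$E|E(Z\mid\mathcal G_L,V)|^2\le\frac Q2+\frac{Q_0+Q}4+36\tau_0\operatorname{Ent}(J).$$

Together with (12), we obtain

$$\frac Q4\le576\beta^2\rho+\frac{Q_0}4+72\beta\tau_0\le K\beta^2\rho.$$

Finally, the conditional laws of $X$ given $\mathcal G_L$ are $\tau_L$-opaque. Taking $V=X$ in the definition gives $E|X-M_L|^2\le\tau_L\operatorname{Ent}(X)$, which tends to $0$ as $L\to\infty$. By (10), $E|X|^2\le K\beta^2\rho$. Let $d\to\infty$ and $\rho\downarrow R$. The remaining claims follow from part (i) and (4). □

PROOF OF THEOREM 1(iii). Given $\mathcal G_{k-1}$, use $\Delta_k/2\in\mathcal F$ as the prior. Its Bayes risk is at most $\rho$. By opacity and Lemma 2(b),

$$E|\Delta_k|^2\le4\rho+\tfrac14\tau_kE\|\Delta_k\|_\xi^2.$$

Summing over $k$ and using (11), we get $Q\le8L\rho+Q_0$.

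Cover $\mathcal F$ by $\mathcal N$ balls of $L^2$ radius $\sqrt\rho$. Apply opacity conditionally on $\mathcal G_L$, with $V$ the index of a ball containing $X$. This gives

$$E|X-M_L|^2\le\rho+\tau_L\log\mathcal N.$$

On $\mathcal F$ we have $\|\theta_{j\cdot}\|_2\le KC2^{-j\{\sigma-(1/p-1/2)_+\}}$. Truncating the levels and using a volume bound gives $\log\mathcal N\le(2+C^2/\rho)^{K'}$. So we can choose $L\le K'\log(2+C^2/\rho)$ with $2^L\ge\log\mathcal N$. Then (10) gives $E|X|^2\le K'\rho\log(2+C^2/\rho)$. Let $d\to\infty$ and $\rho\downarrow R$. □

## 7. Discussion

### 7.1. The endpoints

The restriction on $p$ in Theorem 1(ii) cannot be removed.

**PROPOSITION 1.** *For $p=1$ or $p=\infty$, and any $q$ and $\sigma$, the ratio $\Omega/R$ is unbounded over models of the form (3).*

PROOF. *An auxiliary problem.* Take a tree of depth $L$ in which the children of a node at depth $k-1$ are labeled by the vectors in $\{\pm1\}^{n_k}$. For such a node $v$, write $n_v=n_k$. Let $s_w$ be the label of $w$.

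The parameter is a signed measure $\mu$ on the leaves with $\|\mu\|_1\le1$. Let $\mu(v)$ be its mass below $v$ and $m_v$ its total variation there. At each internal node we observe

$$x_v=\sum_{w\text{ child of }v}\mu(w)s_w$$

in independent standard Gaussian noise $\xi_v$. The loss is $\sum_v|\hat x_v-x_v|^2/n_v$. We claim that the minimax risk is bounded uniformly in $L$ if the $n_k$ grow fast enough.

Put $b_v=|x_v|/\sqrt{n_v}\le m_v$. The square $b_v^2$ has an unbiased estimate with variance at most $6/n_v$. Use these estimates to select at most $L$ internal nodes at each depth. Choose $n_1,n_2,\ldots\ge L^2$ successively so large that, with probability at least $1-1/L$, every internal node with $b_v>2/L$ is selected.

Estimate $x_v$ by projecting its observation on the span of the labels of its selected children. This span is independent of $\xi_v$, so the total variance is at most $1$. The failure event contributes at most $1$ to the expected squared bias, and so do the parents of leaves.

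For any internal node $v$, let $w$ be a child with the largest $m_w$, and put $e_v=m_v-m_w$. Then $|x_v-\mu(w)s_w|\le e_v\sqrt{n_v}$. If $w$ is internal, the same inequality at $w$ gives $|\mu(w)|\le b_w+2e_w$. Off the failure event, the normalized bias at $v$ is therefore at most

$$e_v+2e_w+\min(m_w,2/L).$$

Now $e_v^2\le m_v^2-\sum_{w'\text{ child of }v}m_{w'}^2$, so $\sum_ve_v^2\le1$ by telescoping. Also $\sum_w\min(m_w,2/L)^2\le2$. This proves the claim.

*Embedding.* Define $\iota\mu$ in one sufficiently high wavelet level, using two blocks of coordinates. The first block represents $\|\mu\|_1$ isometrically in $\ell_p$. The second is a small multiple of $(x_v/\sqrt{n_v})_v$. For $p=1$, replace the first block by $M$ copies divided by $M$. For $p=\infty$, repeat the second block $M$ times. After scaling,

$$\|\mu\|_1\le\|\iota\mu\|_{\mathcal F}\le2\|\mu\|_1.$$

The second block has squared Euclidean norm $\kappa\sum_v|x_v|^2/n_v$ for some $\kappa>0$. For large $M$, the first has squared norm at most $\kappa\|\mu\|_1^2$.

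Observe without noise the component of $f$ orthogonal to the range of $\iota$. Observe the remaining component as in the auxiliary problem. If $f_0\in\mathcal F$ agrees with the exact observations, then $(f-f_0)/2=\iota\mu$ with $\|\mu\|_1\le1$. Hence $R\le K\kappa$.

Finally, follow the path from the root that moves from $v$ to the child labeled $\operatorname{sign}\xi_v$. Let $\mu$ be the point mass $(2\pi)^{-1/2}$ at its leaf, and put $X=\iota\mu\in\mathcal F$. Then $TX=\frac12E(\xi\mid\text{path})$. By Jensen's inequality, every contrast satisfies

$$E\phi(\xi)\ge E\|X\|_2^2\ge\kappa L/(2\pi).$$

So $\Omega/R\ge cL$. □

### 7.2. Scope

The proof of Theorem 1(ii) uses only (5) and the compactness, convexity and symmetry of $\mathcal F$. It therefore applies to any coordinatewise compact unit ball of a UMD sequence space, including multivariate and anisotropic Besov bodies with $1<p,q<\infty$.

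The theorem has three limitations. First, the contrast depends on the ball and on the model, as Wang's optimal thresholds do, so the estimate is not adaptive. Second, in general the contrast comes from duality, and we do not claim that it can be computed quickly. Third, we have not determined whether the logarithm in Theorem 1(iii) has the right order, or whether any loss occurs when $1<p<\infty$ and $q\in\{1,\infty\}$.
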